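# Two variable-intensity activities without mask variables: facets, universality and separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we examine the convex hull of the intensity profiles of two activities that share a time horizon, where the first must precede the second and the maximum intensities are $1/p$ and $1/q$ for integers $p$ and $q$. Kis described this hull with the help of auxiliary mask variables, and we ask what it looks like without them. We show that, apart from non-negativity, every facet comes from two list schedules on $p$ and $q$ parallel machines. For fixed $p$ and $q$, the largest facet coefficient is bounded, linear or exponential in the length of the horizon according as $1/p+1/q$ is greater than, equal to or less than 1. For suitably growing $p$ and $q$, the polytope has $d^{(1-o(1))d}$ facets in dimension $d$, which matches the upper bound for all 0/1-polytopes up to the $o(1)$ term. For $q=2$ and unrestricted $p$, the cone over any rational polytope occurs among its normal cones. For fixed $p\ge 50$ and $q\ge 2$, its membership problem is P-complete.

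**Keywords:** Project scheduling – Polyhedral combinatorics – List scheduling – 0/1-polytopes – P-completeness

## 1. Introduction

A *variable-intensity* activity may spread its work over the periods of its time window in any way that respects an upper bound per period. If activity $i$ precedes activity $j$, then all work on $i$ must be done before the first period in which $j$ is worked on. Kis [13] models this by binary *mask* variables, which indicate the periods still open to $i$. He determines the convex hull $K^{ij}$ of the feasible vectors of intensities and masks.

Resource usage and its cost depend on the intensities only. It is therefore natural to ask for the convex hull $Q$ of the intensities alone, that is, for the projection of $K^{ij}$. Its facets are the strongest precedence cuts for the pair that can be written without auxiliary variables. We consider maximum intensities $1/p$ and $1/q$ with integer $p$ and $q$, as in all the benchmark instances of [13], and we scale the two intensity vectors $x$ and $y$ so that full intensity is 1.

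*Example 1.* Let $p=3$ and $q=2$, and let $1,\dots,7$ be the periods that both activities may use. Take seven auxiliary jobs of lengths $1,1,1,2,2,2,0$. If they are put in this order on three machines, each on the machine that is free first, they complete at times $1,1,1,3,3,3,3$. If they are put in the reverse order on two machines, the same jobs complete at times $5,4,3,4,2,2,0$. Their total length is 9, and
$$x_1+x_2+x_3+3(x_4+x_5+x_6+x_7)+5y_1+4y_2+3y_3+4y_4+2y_5+2y_6\le 9$$
is valid for $Q$. □

Several formulations of the precedence constraint are known. Tavares [16] uses the intensities alone and requires certain products to vanish, so $Q$ is the convex hull of his feasible set for two activities. The description of $K^{ij}$ in [13] has coefficients $0,\pm1$ in our scaling. It has polynomial size for fixed $p$ and $q$, at most exponential size in general, and it is separated by sorting. The later polyhedral studies of Kis [14] and of Song et al. [15] also use auxiliary binary variables. For $p=q=1$, the polytope $Q$ is described by the precedence inequalities of Christofides et al. [6], see Chaudhuri et al. [5]. We are not aware of results on its facets for $p,q\ge2$.

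Two lines of research on general polytopes are also relevant. A $d$-dimensional 0/1-polytope has $O((d-2)!)$ facets by Fleiner et al. [8]. Bárány and Pór [1] and Gatzouras et al. [9] obtained superexponential lower bounds from random polytopes. Recently, Castillo and Ferroni [4] used hypersimplices and permutohedra to construct 0/1-polytopes with at least $(d-\lceil2\log_2d\rceil-1)!$ facets. We do not improve their bound, but show that a single precedence constraint already gives the same leading exponent. Billera and Sarangarajan [3] and De Loera and Onn [7] proved universality theorems for travelling salesman and three-way transportation polytopes. Our theorem of this kind concerns normal cones.

In this paper we describe $Q$ and determine how complicated its facets are. After the definitions (Section 2), we prove that a slight extension of Example 1 yields all facets other than non-negativity (Section 3). In Section 4 we show that the growth of the coefficients is governed by $1/p+1/q$. In Section 5 we construct $(cd/\log^2d)^d$ facets for suitable $p$ and $q$. Section 6 proves universality for $q=2$ and unrestricted $p$, and P-completeness for fixed $p\ge50$ and $q\ge2$.

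## 2. The polytope of intensities

Let the horizon have $n+p+q$ periods, where $n\ge1$. We number them so that the windows of the two activities are
$$I=\{1-p,\dots,n\},\qquad J=\{1,\dots,n+q\}.$$
Fixing the masks amounts to choosing a *switch time* $\tau\in\{0,\dots,n\}$. It confines the activities to $I_\tau=\{t\in I\mid t\le\tau\}$ and $J_\tau=\{t\in J\mid t>\tau\}$, respectively. Write $x(S)=\sum_{t\in S}x_t$. The remaining constraints are $0\le x,y\le1$ and
$$x(I)=p,\qquad y(J)=q. \tag{1}$$
For fixed $\tau$ they define a polytope with 0/1 vertices. Hence, with $\chi$ denoting incidence vectors, the projection of $K^{ij}$ is
$$Q=Q_n(p,q)=\operatorname{conv}\{(\chi^A,\chi^B)\mid A\subseteq I,\ B\subseteq J,\ |A|=p,\ |B|=q,\ \max A<\min B\}.$$
For longer windows, $Q$ is the face on which the additional intensities vanish.

The switch times $0$ and $n$ show that (1) is the affine hull of $Q$, so $\dim Q=2n+p+q-2$. Every facet thus has a unique *normal form* $\alpha x+\beta y\le\gamma$ in which $\min_t\alpha_t=\min_t\beta_t=0$ and the entries of $(\alpha,\beta)$ are integers with greatest common divisor 1. The largest entry is the *height* of the facet. Let $H_n(p,q)$ be the maximum height of a facet of $Q_n(p,q)$.

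**Lemma 1.** *Reversing time maps $Q_n(p,q)$ onto $Q_n(q,p)$, and $Q_n(p,q)$ is the face $x_{-p}=1$ of $Q_n(p+1,q)$. The number of facets and $H_n(p,q)$ are non-decreasing in $p$ and in $q$.*

*Proof.* The first sentence follows from the definition. Each facet $G$ of the face is cut out by a facet $G'$ of the larger polytope, and $G'$ determines $G$. In the normal form of $G'$, delete $\alpha_{-p}$ and subtract from the remaining $\alpha_t$ their minimum. This gives a positive integer multiple of the coefficient vector of $G$. □

Given $(\alpha,\beta)$, a *top set* of $I_\tau$ is a $p$-subset of maximum $\alpha$-weight, and a top set of $J_\tau$ is a $q$-subset of maximum $\beta$-weight. Denote these weights by $f_\alpha(\tau)$ and $g_\beta(\tau)$. Let $V_\tau(\alpha,\beta)$ be the set of vertices of $Q$ formed by a top set of $I_\tau$ and a top set of $J_\tau$.

The inequality $\alpha x+\beta y\le\gamma$ is valid if and only if $f_\alpha(\tau)+g_\beta(\tau)\le\gamma$ for all $\tau$. We call $\tau$ *tight* if equality holds. The vertex set of the face defined by the inequality is the union of the sets $V_\tau(\alpha,\beta)$ with tight $\tau$.

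A valid inequality that defines a non-empty face is, modulo (1), a non-negative combination of the inequalities of the facets containing that face. We will use this in the following form.

**Property 1.** *If a valid inequality with $\alpha_s>\alpha_t$ defines a non-empty face $F$, then some facet containing $F$ also has a larger coefficient at $x_s$ than at $x_t$.*

## 3. A linear representation by list schedules

### 3.1. The list inequalities

A *forward list* is a vector $\delta\in\mathbb R^I_+$. We regard each $t\in I$ as a job of length $\delta_t$ and apply the list scheduling rule of Graham [10] on $p$ machines. The $p$ jobs $t\le0$ start at time 0 on distinct machines. Then jobs $1,\dots,n$ are appended, in this order, to a machine of least load. Let $S_t$ and $C_t$ be the start and completion times of job $t$, and let $S_{n+1}$ be the least final load.

A *backward list* $\bar\delta\in\mathbb R^J_+$ is scheduled on $q$ machines in the same way, in decreasing order of $t$. Its start and completion times are $\bar S_t$ and $\bar C_t$.

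Each job replaces the least load by a load that is at least as large. By induction we obtain the following.

**Property 2.** *After job $\tau\ge0$ has been scheduled, the last jobs of the $p$ machines form a top set of $I_\tau$ for the weights $C$. Hence $f_C(\tau)=\delta(I_\tau)$, and $S_{\tau+1}$ is the $p$-th largest of the $C_t$, $t\le\tau$. Symmetrically, $g_{\bar C}(\tau)=\bar\delta(J_\tau)$.*

**Theorem 1.** *$Q_n(p,q)$ is described by (1), the constraints $x,y\ge0$, and the list inequalities*
$$\sum_{t\in I}C_tx_t+\sum_{t\in J}\bar C_ty_t\le\max_{0\le\tau\le n}\big(\delta(I_\tau)+\bar\delta(J_\tau)\big),\qquad \delta\in\mathbb Z^I_+,\ \bar\delta\in\mathbb Z^J_+. \tag{2}$$

*Proof.* Validity follows from Property 2. Consider a facet in normal form that is not defined by a non-negativity constraint. For $1\le t\le n$, let $\theta_t$ be the $p$-th largest of the $\alpha_s$, $s<t$. The facet has a vertex with $x_t=1$, so $t$ belongs to a top set of some $I_\tau$ with $\tau\ge t$. Hence $\alpha_t\ge\theta_t$.

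Put $\delta_t=\alpha_t$ for $t\le0$ and $\delta_t=\alpha_t-\theta_t$ for $t\ge1$. Induction and Property 2 give $S_t=\theta_t$ and $C_t=\alpha_t$. Likewise, $\beta=\bar C$ for a backward list. Finally, $\gamma=\max_\tau(f_\alpha(\tau)+g_\beta(\tau))$ is the right-hand side of (2). □

We speak of a *common list* if $\delta_t=\bar\delta_t$ for $1\le t\le n$ and all other lengths are 0, as in Example 1. For a common list every switch time is tight.

### 3.2. Simultaneous completions

Jobs that complete at the same time force equal coefficients. The next lemma makes this precise and is the basis of all our constructions.

**Lemma 2.** *Fix a forward and a backward list, let $V_\tau=V_\tau(C,\bar C)$, and let $\alpha x+\beta y$ be any linear form. Let $1\le t\le n$.*

(i) *If $S_t=S_{t+1}$ and the form is constant on $V_t$, then $\alpha$ is constant on $\{s\le t\mid C_s=S_t\}$. The mirror statement holds for $\beta$.*

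(ii) *If the form is constant on $V_{t-1}\cup V_t$, then $\alpha_t-\alpha_s=\beta_t-\beta_{s'}$, where $s$ and $s'$ immediately precede $t$ on its machine in the forward and the backward schedule, respectively.*

(iii) *If the form is constant on $V_0\cup\dots\cup V_n$, then there are functions $\phi,\psi$ such that $\alpha_s=\phi(C_s)$ whenever $C_s\le S_n$, and $\beta_s=\psi(\bar C_s)$ whenever $\bar C_s\le\bar S_1$. If job $t$ satisfies both conditions, then*
$$\phi(C_t)-\phi(S_t)=\psi(\bar C_t)-\psi(\bar S_t). \tag{3}$$

*Proof.* (i) The number $u=S_t$ is the $p$-th largest completion time in both $I_{t-1}$ and $I_t$, and $C_t\ge u$. Thus more than $p$ jobs of $I_t$ have $C_s\ge u$, while fewer than $p$ have $C_s>u$. Any two jobs of $I_t$ with $C_s=u$ therefore form the symmetric difference of two top sets.

(ii) Compare the vertices of $V_{t-1}$ and $V_t$ given by Property 2.

(iii) The completion times of all jobs, sorted increasingly, begin with $S_1,\dots,S_{n+1}$. So if a value $u\le S_n$ occurs more than once, there is a largest $r\le n$ with $S_r=S_{r+1}=u$. Every job $s>r$ has $C_s\ge S_{s+1}\ge S_{r+2}>u$. Hence (i), applied to $r$, covers all jobs that complete at $u$. This gives $\phi$, and $\psi$ is obtained symmetrically. Equation (3) follows from (ii). □

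## 4. The size of the coefficients

**Theorem 2.** *For fixed $p$ and $q$, as $n\to\infty$,*
$$H_n(p,q)=\begin{cases}O(1)&\text{if }1/p+1/q>1,\\ \Theta(n)&\text{if }1/p+1/q=1,\\ 2^{\Theta(n)}&\text{if }1/p+1/q<1.\end{cases}$$
*Moreover, for all $n$, $p$ and $q$,*
$$H_n(p,q)\le(n+p+q)\,p^{\,n+p}q^{\,n+q}. \tag{4}$$

The proof uses a matrix associated with a facet in normal form. Let $0=u_0<\dots<u_k$ and $0=v_0<\dots<v_l$ be the distinct entries of $\alpha$ and $\beta$. The *gaps* $\mu_h=u_h-u_{h-1}$ and $\nu_h=v_h-v_{h-1}$ are positive integers with greatest common divisor 1.

**Lemma 3.** *The vector $(\mu,\nu)$ spans the kernel of an integer matrix $R$ in which every $\mu$-column is non-negative with sum at most $p$, and every $\nu$-column is non-positive with sum at least $-q$.*

*Proof.* Let $A_h=\{t\mid\alpha_t\ge u_h\}$ and $B_h=\{t\mid\beta_t\ge v_h\}$. On $V_\tau(\alpha,\beta)$ we have
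$$x(A_h)=\min\{p,|A_h\cap I_\tau|\},\qquad y(B_h)=\min\{q,|B_h\cap J_\tau|\}.$$
The first quantity is non-decreasing in $\tau$ and the second is non-increasing. Let $R$ have one row for each two consecutive tight switch times, containing the increments of these quantities. Then the columns are as stated.

A vector $(\mu',\nu')$ lies in the kernel if and only if the form $\sum_{h\ge1}\mu'_hx(A_h)+\sum_{h\ge1}\nu'_hy(B_h)$ is constant on the facet. Such a form is a linear combination of $\alpha x+\beta y$, $x(I)$ and $y(J)$. Its coefficients vanish wherever those of $\alpha$ and $\beta$ do, so it is a multiple of $\alpha x+\beta y$. □

*Proof of Theorem 2. Upper bounds.* By Cramer's rule, each gap is at most the absolute value of a minor of $R$, and hence at most $p^kq^l$. Since $k<n+p$ and $l<n+q$, we obtain (4).

If $1/p+1/q>1$, we may assume $q=1$. If $R$ has a zero column, this is its only column and the height is 1. Otherwise, since the kernel contains a positive vector, there is a $\mu$-column, and each of its non-zero rows has a negative entry. That entry lies in a $\nu$-column equal to minus a unit vector. These columns support a kernel vector whose $\mu$-entry is 1 and whose $\nu$-entries sum to at most $p$. This vector must be $(\mu,\nu)$, so the height is at most $p$.

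If $1/p+1/q=1$, then $p=q=2$. Let $R$ have $m$ non-zero rows. Each has entries of both signs, so its $\ell_1$-norm is at least 2. As $m\ge k+l-1$, the norms sum to at most $2(k+l)\le2m+2$. Hence all these rows equate two gaps, except for at most two rows whose norms have product at most 9. Identify the equated gaps and apply Cramer's rule to the exceptional rows. Every gap is at most 9, so $H_n(2,2)\le9(n+1)$.

*Lower bound for $p=q=2$.* Take a common list of zeros and ones with $\delta_1=\delta_n=1$ and with $2k+1\ge3$ ones. Number the unit jobs $0,\dots,2k$. Then $S_n=\bar S_1=k$. For $1\le h<k$, the unit jobs $2h-1$ and $2h$ run in $[h-1,h]$ and $[h,h+1]$ in the forward schedule, and side by side in the backward schedule.

Consider any facet containing the face defined by (2). Equation (3) gives $\phi(h)-\phi(h-1)=\phi(h+1)-\phi(h)$, so $\phi$ is affine on $\{0,\dots,k\}$. By Property 1, its slope is positive for some such facet. That facet has height at least $k$, and we may take $k=\lfloor(n-1)/2\rfloor$.

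*Lower bound for $1/p+1/q<1$.* By Lemma 1 it suffices to treat $p=3$, $q=2$. Let $k=\lfloor(n-1)/3\rfloor\ge1$ and take the common list
$$1,1,1,\ 2,2,2,\ 4,4,4,\ \dots,\ 2^{k-1},2^{k-1},2^{k-1},\ 0,\dots,0.$$
In the forward schedule the $h$-th triple runs in $[2^{h-1}-1,2^h-1]$, and $S_n=2^k-1$. In the backward schedule the loads are equal after the last two jobs of triple $k$. Then, for $h=k-1,\dots,1$, the first job of triple $h+1$ occupies one machine exactly while the last two jobs of triple $h$ occupy the other. All these jobs complete by $\bar S_1$.

For a facet containing the face, put $\Delta_h=\phi(2^h-1)-\phi(2^{h-1}-1)$. Equation (3) gives $\Delta_{h+1}=2\Delta_h$. By Property 1, some such facet has $\Delta_1\ge1$ in its normal form, and its height is at least $2^k-1$. □

**Corollary 1.** *If $p,q\ge2$ and $n\ge3$, then $Q_n(p,q)$ has at least $2^{n-3}$ facets.*

*Proof.* There are $2^{n-3}$ lists of the kind used for $p=q=2$. The facet found for a list determines $C_t=(\alpha_t-\alpha_0)/(\alpha_1-\alpha_0)$ for all $t<n$, and hence the list. Now apply Lemma 1. □

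For comparison, $K^{ij}$ has $O(n^p+n^q)$ facets when $p$ and $q$ are fixed [13].

## 5. The number of facets

When $p$ and $q$ may grow with $n$, the number of facets becomes superexponential.

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently large $d$, some $Q_n(p,q)$ of dimension $d$ has at least $(cd/\log^2d)^d$ facets.*

Deleting one $x$-coordinate and one $y$-coordinate makes $Q$ a full-dimensional 0/1-polytope. By [8], the growth rate $d^{(1-o(1))d}$ is therefore best possible.

In the construction, a small share of unit jobs forces the completion times onto an equally spaced grid. A small share of long jobs balances the two lists. All remaining jobs can be chosen almost freely, and independently in the two lists.

**Lemma 4.** *Let $L,w\ge2$ be integers, and put $k=(L+1)w$, $n=k(L+4)+1$ and $p=Lw+k+3$. Then $Q_n(p,p)$ has at least $(w!)^{2L^2}$ facets.*

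*Proof.* Label the periods $1,\dots,n$ by the word $(\mathsf{uuBu})^k\mathsf u$, where $\mathsf u$ is one *unit period* and $\mathsf B$ is a *batch* of $L+1$ periods. This word is a palindrome. Call the copies of $\mathsf{uuBu}$ the *forward groups* $0,\dots,k-1$. Their images under $t\mapsto n+1-t$ are the *backward groups* $0,\dots,k-1$.

Divide $\{0,\dots,k-1\}$ into $L+1$ blocks of $w$ consecutive numbers. Choose permutations $\sigma_1,\dots,\sigma_L$ of this set that preserve every block and fix the last block pointwise. There are $(w!)^{L^2}$ choices. Define $C\in\mathbb Z^I$ as follows.

- The $p$ periods $t\le0$ receive, in a fixed order, three zeros, $L$ copies of each of $0,\dots,w-1$, and one copy of each of $0,\dots,k-1$.
- The unit periods of forward group $h$ receive $h+1$, and $C_n=k+1$.
- For $\ell\le L$, the $\ell$-th period of the batch in group $h$ receives $w+\sigma_\ell(h)$.
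- The last period of that batch receives the value for which the numbers $C_t-h$ sum to $4wL+k$ over the batch.

In the batch of group $h$ we have $0<C_t-h<2w$ for the first $L$ periods, and hence $C_t-h>2wL+k$ for the last one.

Each value $h\in\{0,\dots,k-1\}$ occurs exactly $L+4$ times in $C$, always before group $h$. That group has $L+4$ periods, all with values above $h$. By induction on $h$, the vector $C$ consists of the completion times of a forward list in which the jobs of group $h$ start at time $h$ and job $n$ starts at time $k$. In this list, unit periods have length 1 and batches have total length $4wL+k$.

Construct a backward list as the mirror image, with a second and independent choice of permutations. Let $F$ be the face defined by (2).

*Claim 1.* Every switch time that does not split a batch is tight.

*Proof.* The sum $\delta(I_\tau)+\bar\delta(J_\tau)$ is the same for all such $\tau$. If $\tau$ splits a batch, the sum is smaller. Indeed, the forward jobs of the batch up to $\tau$ have total length below $2wL$, while the backward job in the first period of the batch is longer than $2wL$. □

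*Claim 2.* If $\alpha x+\beta y$ is constant on $F$, then there is a number $\lambda$ such that $\alpha_t-\lambda C_t$ is constant on $\{t\mid1\le C_t\le k-1\}$ and $\beta_t-\lambda\bar C_t$ is constant on $\{t\mid1\le\bar C_t\le k-1\}$.

*Proof.* By Claim 1, both switch times adjacent to a unit period are tight. Apply Lemma 2(i) to the first job of each group. It gives $\alpha_t=\phi(C_t)$ for $C_t\le k-1$, and likewise $\beta_t=\psi(\bar C_t)$ for $\bar C_t\le k-1$.

Let $2\le h\le k-2$. The last period of forward group $h-1$ and the first period of forward group $h$ are both unit periods of backward group $k-h$. Lemma 2(ii) gives
$$\phi(h)-\phi(h-1)=\psi(k-h+1)-\psi(k-h)=\phi(h+1)-\phi(h).$$
The same holds with $\phi$ and $\psi$ interchanged. So both functions are affine on $\{1,\dots,k-1\}$, with equal slopes. □

By Property 1, some facet containing $F$ has $\lambda>0$. Fix periods $s_1,s_2\le0$ with $C_{s_1}=1$ and $C_{s_2}=2$. They do not depend on the permutations. If $t$ is the $\ell$-th period of the batch in group $h<k-w$, with $\ell\le L$, then $1\le C_t\le k-1$, and so
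$$w+\sigma_\ell(h)=1+\frac{\alpha_t-\alpha_{s_1}}{\alpha_{s_2}-\alpha_{s_1}}.$$
Thus the facet determines the forward permutations, and similarly the backward ones. Distinct choices give distinct facets. □

*Proof of Theorem 3.* The polytope of Lemma 4 has dimension $d_0=2w(L^2+7L+5)+6$. Take $L=\lceil\log_2d\rceil$ and the largest $w$ with $d_0\le d$. Then $w=\Theta(d/\log^2d)$ and $2L^2w=d-O(d/\log d)$. By Lemma 1, the $d$-dimensional polytope $Q_n(p+d-d_0,p)$ has at least
$$(w!)^{2L^2}\ge(w/e)^{2L^2w}\ge(w/e)^d\,2^{-O(d)}$$
facets. □

## 6. Universality and computational complexity

### 6.1. Interval systems as normal cones

For $\mu\in\mathbb R^m$ write $\mu(a,b]=\mu_{a+1}+\dots+\mu_b$. An *interval system* consists of the constraints $\mu\ge0$ and of equations
$$\mu(a,b]=\mu(b',b''],\qquad 0\le a<b\le b'<b''\le m. \tag{5}$$
Equation (5) *spans* the indices $a+1,\dots,b''$. The *width* of the system is the largest number of equations spanning one index.

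The *normal cone* of $Q$ at a point consists of the vectors $(\alpha,\beta)$ whose maximum over $Q$ is attained there. We take it modulo (1) by requiring $\alpha_0=\beta_{n+1}=0$. Its extreme rays then correspond to the facets containing the point.

**Lemma 5.** *Let $\Gamma\subseteq\mathbb R^m$ be the solution set of an interval system of width at most $W$, and let $p=6W+2$. One can construct $n\le pm+2$, periods $t_0,\dots,t_m\in I$ and a point $(x^*,y^*)\in Q_n(p,2)$ such that*
$$\mu_h=\alpha_{t_h}-\alpha_{t_{h-1}},\qquad h=1,\dots,m, \tag{6}$$
*maps the normal cone at $(x^*,y^*)$ bijectively onto $\Gamma$. The coordinates of the point are multiples of $1/N$, where $N=(n+1)(n+p+2)$.*

*Proof.* We specify jobs by intervals, and say that $[a,b]$ *covers* $h$ if $a<h\le b$. For each equation (5), take two copies of the *triple* $[a,b],[a,b'],[a,b'']$. Every $h\in\{1,\dots,m\}$ is now covered an even number of times, and at most $6W$ times. Add *pairs* $[h-1,h],[h-1,h]$ until every $h$ is covered exactly $p$ times. Each $h$ receives at least one pair.

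Order the triples and pairs by their left ends, keeping the jobs of each together and in the order given. Put a job $[0,0]$ first and a job $[m,m]$ last. This defines jobs $[a_t,b_t]$ for $t=1,\dots,n$. The jobs $t\le0$ are $[0,0]$. Let $t_0=0$, and let $t_h$ be a job of a pair covering $h$.

In the forward list, give job $t$ length $b_t-a_t$. Exactly $p$ jobs of positive length have left end 0. For $0<h<m$, equally many jobs have left end $h$ and right end $h$. Hence $S_t=a_t$ and $C_t=b_t\le m=S_n$.

In the backward list, give the jobs of a triple the lengths $1,1,2$, those of a pair the lengths $1,1$, and all others length 0. The third job of a triple then runs on one machine while the other two run on the second machine. The loads are equal after every triple and pair, so $\bar C_t\le\bar S_1$ for all $t$. These two lists serve only to define the sets $V_\tau=V_\tau(C,\bar C)$.

For each $\tau$ and each $s\in I\cup J$, select a member of $V_\tau$ by breaking ties in the cyclic order of $I\cup J$ that starts at $s$. Let $(x^*,y^*)$ be the average of these $N$ vertices. The set $\operatorname{conv}V_\tau$ is a product of two hypersimplices, either of which may be a point. Every coordinate that is not constant on it takes both values 0 and 1 on the members selected for $\tau$, so their average lies in its relative interior. Consequently, a form is maximized at $(x^*,y^*)$ if and only if it is maximized at all vertices in $V_0\cup\dots\cup V_n$.

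Let $(\alpha,\beta)$ belong to the normal cone, and define $\mu$ by (6). Lemma 2(iii) gives $\alpha_t=\mu(0,b_t]$ and $\beta_t=\psi(\bar C_t)$, where $\psi(0)=0$ and
$$\psi(\bar C_t)-\psi(\bar S_t)=\mu(a_t,b_t],\qquad t=1,\dots,n.$$
So $\mu$ determines $\alpha$ and, by downward induction on $t$, also $\beta$. For a triple we obtain $\mu(a,b'']=\mu(a,b']+\mu(a,b]$, which is (5).

To see that $\mu_h\ge0$, let $\tau$ be the last job with left end $h-1$. The top set of $I_\tau$ for $C$ consists of the jobs covering $h$. It contains $t_h$ but not $t_{h-1}\le\tau$. Exchanging these two jobs cannot increase the form, so $\mu_h\ge0$. Thus (6) is an injective map into $\Gamma$.

Conversely, let $\mu\in\Gamma$. Keep the machine assignments of both schedules, but give job $t$ the length $\mu(a_t,b_t]$ in both, for $1\le t\le n$. Let $\alpha$ and $\beta$ be the new completion times. Then $\alpha_t=\mu(0,b_t]$ is a non-decreasing function of $C_t$. By (5), every triple and pair still loads the two backward machines equally, so $\beta_t$ is a non-decreasing function of $\bar C_t$.

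Hence all members of $V_\tau$ consist of top sets for $(\alpha,\beta)$. Their value is the sum of the machine loads, namely $\sum_{t=1}^n\mu(a_t,b_t]$, for every $\tau$. So $(\alpha,\beta)$ lies in the normal cone, and (6) maps it to $\mu$. □

**Theorem 4.** *Let $P=\{v\in\mathbb R^r_+\mid Mv=b\}$ be a non-empty rational polytope. One can compute in polynomial time $n$, $p$ and a point of $Q_n(p,2)$ whose normal cone is linearly isomorphic to the cone over $P$. The facets containing this point correspond bijectively to the vertices of $P$. Each coordinate of a vertex is a ratio of two differences of coefficients of the corresponding facet, taken at positions that do not depend on the vertex.*

*Proof.* We may assume that $M$ and $b$ are integral. The cone over $P$ is $\{(v_0,v)\ge0\mid Mv=bv_0\}$. Introduce variables for $2v_k,4v_k,\dots$ by equations of the form $v'=v''+v''$, and expand all coefficients in binary. Move negative terms to the other side and add $v_0$ to both sides. Every equation now equates two non-empty sums of variables.

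For each equation, append new consecutive variables, one per term and with the left-hand side first. Equate each new variable to its original, and restate the equation in the new variables. This gives an interval system of polynomial size. All added variables are linear functions of $(v_0,v)$ with non-negative coefficients, so its solution set is linearly isomorphic to the cone over $P$. Apply Lemma 5. The coordinates $v_k/v_0$ are read off from (6). □

### 6.2. The membership problem

The separation algorithm of [13] needs only sorting and summation, so membership in $K^{ij}$ is in the parallel complexity class NC. The next theorem excludes such an algorithm for $Q$, unless $\mathrm P=\mathrm{NC}$.

**Theorem 5.** *For fixed $p\ge50$ and $q\ge2$, deciding whether a given rational point belongs to $Q_n(p,q)$ is P-complete under logarithmic-space reductions.*

We use the following result of Helmbold and Mayr [12] on list scheduling with two machines, see also [11]. Given positive integers $c_1,\dots,c_r$ in binary, let $e_0=0$ and
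$$e_k=|e_{k-1}-c_k|,\qquad k=1,\dots,r. \tag{7}$$
Then deciding whether $e_r=0$ is P-complete. We will relax (7) to inequalities, a device familiar from Ben-Tal and Nemirovski [2].

*Proof.* The polytope has polynomially many vertices, so membership is in P by linear programming. By Lemma 1 it suffices to prove hardness for $p=50$ and $q=2$. Replace the sequence by $1,3c_1,\dots,3c_r,1$ and start (7) from 1. The new final value $|3e_r-1|$ equals 1 exactly when $e_r=0$. We may therefore assume that $e_0=1$ and ask whether $e_r=1$.

We build an interval system from a sequence of *frames*, each consisting of six consecutive variables $(\xi,\rho,\rho',\kappa,\kappa',u)$. Every frame has the equations
$$\kappa=\kappa',\qquad\xi+\rho=\rho'+\kappa.$$
A frame is joined to the next one, whose variables are marked by $+$, by one of the following steps:

- a *digit step* with digit $\epsilon\in\{0,1\}$: $\ u=u^+,\ \ \xi=\xi^+,\ \ \kappa+\kappa'+\epsilon u=\kappa^+$;
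- a *folding step*: $\ u=u^+,\ \ \rho+\rho'=\xi^+,\ \ u=\kappa^+$.

In the first frame add $\xi=u$ and $\kappa=u$. For $k=1,\dots,r$, take a digit step for each binary digit of $c_k$ after the leading one, followed by a folding step. In the last frame add $\xi=u$.

All equations have the form (5). An index is spanned only by equations of its own frame and of the adjacent steps, so the width is at most 8. Lemma 5 thus applies with $p=50$.

Just before the $k$-th folding step we have $\kappa=c_ku$. Let $\xi_k$ be the value of $\xi$ after that step, and $\xi_0$ its initial value. The projection of $\Gamma$ onto $(u,\xi_0,\dots,\xi_r)$ is given by
$$\xi_0=\xi_r=u\ge0,\qquad\xi_k\ge|\xi_{k-1}-c_ku|,\quad k=1,\dots,r.$$
Consider the linear function
$$\Psi=u+r\sum_{k=1}^r\big(c_k^2u-2c_k\xi_{k-1}\big).$$

*Claim 3.* $\Psi$ takes a positive value on $\Gamma$ if and only if $e_r=1$.

*Proof.* If $u=0$, then all $\xi_k$ vanish and $\Psi=0$. Otherwise scale to $u=1$, and put $s_k=\xi_k-|\xi_{k-1}-c_k|\ge0$. Since $\xi_0=\xi_r$,
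$$\Psi=1-r\sum_k\big(\xi_k^2-(\xi_{k-1}-c_k)^2\big)\le1-r\sum_ks_k^2\le1-\Big(\sum_ks_k\Big)^2.$$
If $e_r=1$, then $\xi_k=e_k$ is feasible and gives $\Psi=1$. If $e_r\ne1$, then $|\xi_k-e_k|\le|\xi_{k-1}-e_{k-1}|+s_k$ implies $\sum_ks_k\ge|1-e_r|\ge1$, and so $\Psi\le0$. □

Write $\Psi=\sum_h\omega_h\mu_h$, taking the variables of the $k$-th summand from the frame before the $k$-th folding step. Put
$$\zeta=\sum_h\omega_h\big(\chi^{\{t_h\}}-\chi^{\{t_{h-1}\}}\big)\in\mathbb Z^I.$$
Let $\bar H$ be the bound in (4). Choose a power of two $\eta$, of polynomial encoding length, with $\eta N\bar H\|\zeta\|_1\le1$. The output of the reduction is the point $(x^*+\eta\zeta,y^*)$. It satisfies (1).

A facet not containing $(x^*,y^*)$ has slack at least $1/N$ there in its normal form, so the output satisfies its inequality. The inequality of a facet containing $(x^*,y^*)$ is violated exactly when $\alpha\zeta=\Psi(\mu)>0$, where $\mu$ is given by (6). By Lemma 5, these vectors $\mu$ generate $\Gamma$. By Claim 3, the output lies outside $Q$ if and only if $e_r=1$.

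The jobs, their completion times and the selected top sets are found by counting and comparing indices. Each output coordinate then needs a bounded number of additions and multiplications of binary numbers. So the reduction runs in logarithmic space. As P is closed under complementation, the theorem follows. □

## 7. Conclusions and future work

We have described the convex hull of the intensities of two activities with maximum intensities $1/p$ and $1/q$ in terms of list schedules. The results measure what the mask variables of [13] achieve. With them, coefficients $0,\pm1$ suffice. Without them, the coefficients grow exponentially already for $p=3$ and $q=2$. For suitable larger parameters the facets are almost factorially many, they encode the vertices of arbitrary rational polytopes, and recognizing whether one is violated is P-complete.

We have not optimized the constant 50, and we do not know whether membership is P-complete whenever $1/p+1/q<1$. It also remains to find the counterpart of Theorem 2 for maximum intensities that are not reciprocals of integers.

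## References

1. Bárány, I., Pór, A.: On 0-1 polytopes with many facets. Adv. Math. **161**, 209–228 (2001)
2. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
3. Billera, L.J., Sarangarajan, A.: All 0-1 polytopes are traveling salesman polytopes. Combinatorica **16**, 175–188 (1996)
4. Castillo, F., Ferroni, L.: Almost factorial many facets for 0/1-polytopes. arXiv:2608.27247, 2026
5. Chaudhuri, S., Walker, R.A., Mitchell, J.E.: Analyzing and exploiting the structure of the constraints in the ILP approach to the scheduling problem. IEEE Trans. VLSI Syst. **2**, 456–471 (1994)
6. Christofides, N., Alvarez-Valdés, R., Tamarit, J.M.: Project scheduling with resource constraints: a branch and bound approach. Eur. J. Oper. Res. **29**, 262–273 (1987)
7. De Loera, J.A., Onn, S.: All linear and integer programs are slim 3-way transportation programs. SIAM J. Optim. **17**, 806–821 (2006)
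8. Fleiner, T., Kaibel, V., Rote, G.: Upper bounds on the maximal number of facets of 0/1-polytopes. Eur. J. Combin. **21**, 121–130 (2000)
9. Gatzouras, D., Giannopoulos, A., Markoulakis, N.: Lower bound for the maximal number of facets of a 0/1 polytope. Discrete Comput. Geom. **34**, 331–349 (2005)
10. Graham, R.L.: Bounds for certain multiprocessing anomalies. Bell Syst. Tech. J. **45**, 1563–1581 (1966)
11. Greenlaw, R., Hoover, H.J., Ruzzo, W.L.: Limits to Parallel Computation: P-Completeness Theory. Oxford University Press, New York, 1995
12. Helmbold, D., Mayr, E.: Fast scheduling algorithms on parallel computers. In: F.P. Preparata (ed.), Advances in Computing Research **4**, JAI Press, 1987, pp. 39–68
13. Kis, T.: A branch-and-cut algorithm for scheduling of projects with variable-intensity activities. Math. Program. **103**, 515–539 (2005)
14. Kis, T.: RCPS with variable intensity activities and feeding precedence constraints. In: J. Józefowska, J. Weglarz (eds.), Perspectives in Modern Project Scheduling, Springer, 2006, pp. 105–129
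15. Song, G., Kis, T., Leus, R.: Polyhedral results and branch-and-cut for the resource loading problem. INFORMS J. Comput. **33**, 105–119 (2021)
16. Tavares, L.V.: A review of the contribution of operational research to project management. Eur. J. Oper. Res. **136**, 1–18 (2002)
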